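\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}

\title{Computing Stationary Distributions of Lazy Markov Chains\\ in the Average Relaxation Time per Digit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the cost of the Red Light Green Light (RLGL) algorithm, run with the Gauss--Southwell--Dirichlet rule, by an average relaxation time of the chain. This is never larger than the usual relaxation time and can be polynomially smaller. The bound holds for every irreducible chain with holding probabilities bounded below, with no reversibility assumption. For the practical form of the rule it holds after a transient. On reversible chains, and on chains with a small sector constant, holding is unnecessary, and the rule is optimal among all schedules, up to an absolute constant, for halving the residual from the worst start. We also give sparse chains on which RLGL is faster than every unpreconditioned Krylov method from the same start by a factor of order $\sqrt n/\log n$.
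\end{abstract}

\tableofcontents

\section{Introduction}

The stationary distribution of a large Markov chain, such as a queueing model or a random walk on a web graph, is usually computed by iteration. One looks for the solution of $\pi P=\pi$ by repeatedly correcting a vector $x_t$ with the help of its residual $r_t=x_t(P-I)$.

The RLGL algorithm of Avrachenkov, Brown and Litvak \cite{ABL} corrects only the coordinates picked by a schedule. With schedules that favor large residuals, it is faster in experiments than both power iteration and GMRES. This raises three questions. What determines the cost of such a schedule? Which schedule is best? And how can so simple a method beat a Krylov method?

Avrachenkov, Gregoris and Litvak \cite{AGL} approached these questions through the Dirichlet energy, for which RLGL is coordinate descent when $P$ is reversible. They derived the \emph{Gauss--Southwell--Dirichlet} rule \texttt{GSD-deg}, which picks the state maximizing $|r_{t,i}|/\sqrt{d_i\pi_i}$. Here $d_i$ is the cost of updating $i$, and in practice $x_t$ stands in for $\pi$. This was the best rule in their experiments. Their analysis gives order $n/\mu$ updates per digit, where $n$ is the number of states and $\mu$ is the Poincar\'e constant. It requires the irreversible part of $P$ to have rows of norm $O(\mu/n)$. They ask whether some form of descent survives under weaker conditions.

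Other analyses of greedy rules also rely on special structure. For convex minimization, Nutini et al.\ \cite{Nutini} bound the Gauss--Southwell rate by a strong convexity constant in an $\ell_1$ norm. For reversible chains our parameter is the inverse of such a constant, and the upper bound in that case follows from their argument. Frommer and Szyld \cite{FS} treat nonsymmetric systems whose iteration matrix is a strict contraction in a weighted $\ell_1$ norm, which a stochastic matrix is not. Lower bounds valid for all schedules are known for moving mass away from a point on lattices and some other graphs \cite{overhang,FPR}, and for consensus on particular graphs such as the cycle \cite{ANP}. Almost-linear-time algorithms for $\pi$ exist \cite{Cohen}, but they rest on sparsification and recursive preconditioning. Our subject is RLGL, which only reads rows of $P$.

\paragraph{Contributions.}
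We define a condition number $\K$ of the chain (Definition~\ref{def:K}). Let $m=\sum_i d_i$ be the cost of one power iteration. We call $\K/m$ the \emph{average relaxation time}. It is always at most $1/\mu$. For the walk on an Eulerian digraph it is, up to constants, the largest expected time to hit a set of measure at least $1/2$ from a \emph{stationary} start. A slow part of the graph is therefore charged only in proportion to its size.

\begin{enumerate}
\item \textbf{Descent without reversibility.}
If all $P_{ii}\ge 3/4$, every \texttt{GSD-deg} update contracts an explicit convex energy by the factor $1-d_i/(72\K)$ (Theorem~\ref{thm:energy}). Any chain can be made this lazy without changing $\pi$. This answers the question of \cite{AGL} on descent. If only $P_{ii}\ge\alpha>0$, halving the rescaled residual costs $O(\K/\alpha^2)$ (Theorem~\ref{thm:threshold}). The same holds with $x_t$ in place of $\pi$ once the two are proportional up to a constant factor, which eventually happens from every positive start (Corollary~\ref{cor:practical}).

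\item \textbf{Optimality.}
On every chain, power iteration and all schedules with independent identically distributed blocks need cost $\Omega(\K)$ to halve the residual from the worst start. So does \texttt{GSD-deg} itself on a sufficiently lazy version of the chain (Theorem~\ref{thm:lower}). If the chain is reversible, or its sector constant is at most $c/\log(2+\K)$ for a small absolute $c$, then \emph{every} schedule needs $\K/5$, while \texttt{GSD-deg} needs at most $16\K$ with no laziness (Theorem~\ref{thm:optimal}).

\item \textbf{A polynomial gain over Krylov methods.}
On a family of digraphs of bounded degree, the practical rule on the lazy walk reaches relative error $\varepsilon$ from the uniform start at the cost of $O(\log(n/\varepsilon))$ power iterations. Any unpreconditioned Krylov method from this start needs $\Omega(\sqrt n)$ iterations to bring the relative error below $1$ (Theorem~\ref{thm:krylov}).
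\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} defines $\K$ and prepares two lemmas on moving residuals. Section~\ref{sec:upper} proves the upper bounds for lazy chains, and Section~\ref{sec:lower} treats optimality. Section~\ref{sec:compare} interprets $\K$ and compares RLGL with Krylov methods.

\section{Preliminaries}
\label{sec:prelim}

This section sets up the cost model and the two norms adapted to it. It then collects the facts about sandpiles that will replace the Dirichlet energy.

\subsection{Notation and conventions}

Vectors are rows, $e_i$ is the $i$th basis vector, and $I_B$ is the diagonal projector onto $B\subseteq[n]$. Inequalities, absolute values and the parts $r^\pm=\max(\pm r,0)$ are taken entrywise. The matrix $P$ is stochastic and irreducible on $n\ge2$ states, so $P_{ii}<1$. We put $L=I-P$. The map $x\mapsto xL$ has kernel $\R\pi$ and range $\Z=\{r: r\1^\top=0\}$.

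Each state has a cost $d_i\ge1$, and $m=\sum_id_i$. The main examples are the out-degree and $d_i=1$. Define
\[
w_i=\sqrt{d_i\pi_i},\qquad w(A)=\sum_{i\in A}w_i,\qquad W=w([n]),
\]
\[
\langle u,v\rangle=\sum_i\frac{u_iv_i}{\pi_i},\qquad
\|r\|_w=\max_i\frac{|r_i|}{w_i},\qquad
\|u\|_*=\sum_i w_i\frac{|u_i|}{\pi_i}.
\]
These two norms are dual under $\langle\cdot,\cdot\rangle$. The square-root scaling of \cite{AGL} enters through the identities
\begin{equation}\label{eq:scaling}
\|w_ie_i\|_*=d_i,\qquad \|\pi I_A\|_*=w(A).
\end{equation}

\subsection{RLGL algorithm and its cost}

A schedule is a sequence of nonempty blocks $B_t\subseteq[n]$, chosen in any way. Starting from $x_0$, with $r_t=-x_tL$, RLGL performs
\begin{equation}\label{eq:rlgl}
x_{t+1}=x_t+r_tI_{B_t},\qquad r_{t+1}=r_tP(B_t),\qquad P(B)=I-I_BL .
\end{equation}
The matrix $P(B)$ is stochastic. As in \cite{ABL}, we call the residual \emph{cash}: each state of $B_t$ sends its cash along its row of $P$. The estimate of $\pi$ is $\hat\pi_t=x_t/(x_t\1^\top)$.

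The \emph{cost} of the first $t$ steps is $C_t=\sum_{k<t}\sum_{i\in B_k}d_i$, and the \emph{normalized cost} is $C_t/m$. As in \cite{AGL}, selection is not charged. When $d_i$ is the out-degree, maintaining a maximum in a heap would add a factor $O(\log n)$. The \emph{halving cost} from a start with $r_0\neq0$ is $C_T$, where $T$ is the first time at which $\|r_T\|_w\le\frac12\|r_0\|_w$.

The rule \texttt{GSD-deg} takes $B_t=\{i_t\}$ with $|r_{t,i_t}|/w_{i_t}=\|r_t\|_w$. The \emph{practical} rule maximizes $|r_{t,i}|/\sqrt{d_ix_{t,i}}$ instead. Ties are broken arbitrarily. Unit costs give the rule \texttt{GSD} of \cite{AGL}.

\subsection{The average relaxation time}

We measure the error of $x$ by its distance to the line of solutions:
\begin{equation}\label{eq:dual}
\err(x)=\min_{c\in\R}\|x-c\pi\|_*=\max\{\langle x,z\rangle: z\in\Z,\ \|z\|_w\le1\}.
\end{equation}
The second equality is the duality of the two norms, since $\langle\pi,z\rangle=z\1^\top$.

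\begin{defn}\label{def:K}
The number $\K=\K(P)$ is the least constant such that
\begin{equation}\label{eq:K}
\err(x)\le\K\,\|xL\|_w\qquad\text{for all }x\in\R^n.
\end{equation}
\end{defn}

Thus $\K$ is a weighted $\ell_\infty\to\ell_1$ norm of the inverse of $L$. The lazy chain $P_\omega=(1-\omega)I+\omega P$, $0<\omega\le1$, has the same stationary distribution, and $\K(P_\omega)=\K(P)/\omega$.

\subsection{Spreading cash}

If the cash is $\sigma$ and each state $i$ sends a total amount $u_i$, the cash becomes $\sigma-uL$. We say that $u$ \emph{spreads $\sigma$ to level $\theta$} if
\[
u\ge0\qquad\text{and}\qquad \sigma-uL\le\theta w .
\]
The least such $u$ is the odometer of a divisible sandpile \cite{LP}. Parts (a) and (c) below are forms of the least action principle \cite{LP,FLP}. Part (b) ties the odometer to $\K$.

\begin{lemma}\label{lem:spread}
Let $\sigma\in\R^n$ and $\bar\sigma=\sigma\1^\top/W$.
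\begin{enumerate}
\item[(a)] Suppose that $u$ minimizes $\|u\|_*$ among the vectors that spread $\sigma$ to level $\theta$, and let $\nu=\sigma-uL$. Then $\nu_i=\theta w_i$ if $u_i>0$, and $\nu_i\ge\sigma_i$ if $u_i=0$.
\item[(b)] If $aw\le\sigma\le bw$ and $\bar\sigma<\theta\le b$, then some $u$ spreads $\sigma$ to level $\theta$ with
\[
\|u\|_*\le\K\,(b-a)\,\frac{\theta-a}{\theta-\bar\sigma}.
\]
\item[(c)] If $u$ spreads $\sigma$ to level $\theta$ and $P_{ii}\sigma_i\ge\theta w_i$, then $u_i\ge\sigma_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Decreasing $u_i$ increases no entry of $\nu$ other than $\nu_i$. So $u_i>0$ and $\nu_i<\theta w_i$ would contradict minimality. If $u_i=0$, then $\nu_i=\sigma_i+(uP)_i\ge\sigma_i$.

(b) Solve $uL=\sigma-\bar\sigma w$ and add a large multiple of $\pi$. The result spreads $\sigma$ to level $\theta$, so a minimizer $u$ exists. Let $A=\{i:u_i=0\}$. By (a), $aw\le\nu\le bw$. Hence $\|uL\|_w\le b-a$ and $\err(u)\le\K(b-a)$. Summing the entries of $\nu-aw\ge0$ gives $(\theta-a)w(A^c)\le(\bar\sigma-a)W$, that is,
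\[
\frac{w(A)}W\ge\frac{\theta-\bar\sigma}{\theta-a}.
\]
Let $c$ attain the minimum defining $\err(u)$. Then $\err(u)=|c|w(A)+\|(u-c\pi)I_{A^c}\|_*$, and therefore
\[
\|u\|_*\le|c|w(A^c)+\|(u-c\pi)I_{A^c}\|_*\le\frac W{w(A)}\err(u).
\]

(c) We have $\sigma_i-(1-P_{ii})u_i\le(\sigma-uL)_i\le P_{ii}\sigma_i$, and $P_{ii}<1$.
\end{proof}

For a nonempty set $A$, let
\[
\psi_A=\sum_{k\ge0}wI_{A^c}(PI_{A^c})^k .
\]
This is the total cash sent when we start from $w$ and drain everything into $A$. It vanishes on $A$, and $\psi_AL=w$ on $A^c$.

\begin{lemma}\label{lem:drain}
If $y\le0$ on $A$ and $yL\le w$ on $A^c$, then $y\le\psi_A$. If $w(A)\ge W/4$, then $\|\psi_A\|_*\le56\K$.
\end{lemma}

\begin{proof}
We use the maximum principle: if $f\le0$ on $A$ and $fL\le0$ on $A^c$, then $f\le0$. Indeed, these conditions give $f^+\le f^+P$. Both sides have the same sum, so $f^+$ is a multiple of $\pi$, and it vanishes on $A$.

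The choice $f=y-\psi_A$ proves the first claim. For the second, apply Lemma~\ref{lem:spread}(b) with $\sigma=8wI_{A^c}$, $a=0$, $b=8$ and $\theta=7$. Since $\bar\sigma\le6$, we get $u\ge0$ with $\|u\|_*\le56\K$ and $uL\ge w$ on $A^c$. The choice $f=\psi_A-u$ gives $0\le\psi_A\le u$.
\end{proof}

\section{Descent for Lazy Irreversible Chains}
\label{sec:upper}

\subsection{Finding an energy function}

For an irreversible chain an RLGL update can increase the Dirichlet energy. We look instead at how much cash must be sent to flatten the residual. For $r\in\Z$, define
\begin{equation}\label{eq:V}
\V(r)=\min\bigl\{100\K\,\theta+\|u\|_*+\|v\|_*:\ u\text{ spreads }r^+\text{ and }v\text{ spreads }r^-\text{ to level }\theta\bigr\}.
\end{equation}
The minimum is over $(\theta,u,v)$. Summing a constraint shows that $\theta\ge0$, so it is attained. The energy is used only in the analysis, and the algorithm never evaluates it.

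The idea is as follows. Each sign carries half of the total absolute cash, so each can be spread cheaply to a level well below $\|r\|_w$. A lazy update at a state of maximal residual does not go below that level. It therefore carries out part of the optimal spreading plan.

\begin{theo}\label{thm:energy}
For every irreducible $P$, the function $\V$ is a norm on $\Z$, and for $r=-xL$,
\begin{equation}\label{eq:sandwich}
\err(x)\le\V(r)\le72\K\,\|r\|_w .
\end{equation}
If $P_{ii}\ge3/4$ for all $i$, then every \texttt{GSD-deg} update satisfies
\[
\V(r_{t+1})\le\Bigl(1-\frac{d_{i_t}}{72\K}\Bigr)\V(r_t).
\]
In that case $\err(x_t)\le72\K\,\|r_0\|_w\exp\bigl(-C_t/(72\K)\bigr)$ for all $t$.
\end{theo}

\begin{proof}
Let $(\theta,u,v)$ be optimal in \eqref{eq:V}. By Lemma~\ref{lem:spread}(a), both $r^+-uL$ and $r^--vL$ lie between $0$ and $\theta w$. Their difference is the residual of $x+u-v$. By \eqref{eq:K},
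\[
\err(x)\le\K\theta+\|u\|_*+\|v\|_*\le\V(r).
\]
The feasible tuples $(r,\theta,u,v)$ form a convex cone, because $r\mapsto r^\pm$ is convex. Also $\V(-r)=\V(r)$. Together with the last display, this shows that $\V$ is a norm.

For the upper bound, scale so that $\|r\|_w=1$. Then $0\le r^\pm\le w$ and $r^+\1^\top=r^-\1^\top\le W/2$. By Lemma~\ref{lem:spread}(b), each of $r^\pm$ is spread to level $3/5$ by a vector of norm at most $6\K$. Hence $\V(r)\le60\K+12\K$.

Now let $i$ be the selected state. By symmetry assume $r_i=\|r\|_ww_i>0$. By \eqref{eq:sandwich}, an optimal triple has $\theta\le0.72\|r\|_w$, so $\theta w_i\le P_{ii}r_i$. Lemma~\ref{lem:spread}(c) gives $u'=u-r_ie_i\ge0$. The new residual is a difference of two nonnegative vectors,
\[
r'=(r^+-r_ie_iL)-r^- .
\]
Thus $(r')^+\le r^+-r_ie_iL$ and $(r')^-\le r^-$. It follows that $(\theta,u',v)$ is feasible for $r'$. By \eqref{eq:scaling} and \eqref{eq:sandwich},
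\[
\V(r')\le\V(r)-d_i\|r\|_w\le\Bigl(1-\frac{d_i}{72\K}\Bigr)\V(r).\qedhere
\]
\end{proof}

For an arbitrary irreducible $P$, the theorem applies to $(3I+P)/4$, at the price of a factor $4$ in $\K$. Some hypothesis is needed, since on the directed cycle positive and negative cash can chase each other forever \cite{AGL}.

\subsection{Threshold schedules}

We next allow any positive holding probability, block updates, and inexact selection. We only require that updated states hold a fixed fraction of the initial maximal residual.

\begin{theo}\label{thm:threshold}
Let $P_{ii}\ge\alpha>0$ for all $i$, let $r_0\ne0$, and let $0<\theta\le1$. Suppose that $|r_{t,i}|\ge\theta\|r_0\|_ww_i$ for all $t<T$ and $i\in B_t$. Then
\[
C_T\le\frac{120\,\K}{\alpha^2\theta^3}.
\]
In particular, the halving cost of \texttt{GSD-deg} is at most $960\K/\alpha^2$ from every start.
\end{theo}

\begin{proof}
Scale so that $\|r_0\|_w=1$, and put $\eta=\alpha\theta$. Let $u=\sum_{t<T}|r_t|I_{B_t}$ be the absolute cash sent. By \eqref{eq:scaling}, $\theta C_T\le\|u\|_*$, so it suffices to prove $\|u\|_*\le120\K/\eta^2$.

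\emph{Step 1: the iterates stay in a box.}
By Lemma~\ref{lem:spread}(b) with $a=-1$ and $b=1$, there are $g,g'$ that spread $r_0$ and $-r_0$, respectively, to level $\eta$, with $\|g\|_*,\|g'\|_*\le4\K/\eta$. We claim that
\begin{equation}\label{eq:box}
x_0-g'\le x_t\le x_0+g\qquad(t\le T).
\end{equation}
Suppose $y_t=x_0+g-x_t\ge0$, as is the case for $t=0$. Since $r_t-y_tL=r_0-gL$, the vector $y_t$ spreads $r_t$ to level $\eta$. If $i\in B_t$ and $r_{t,i}>0$, then $P_{ii}r_{t,i}\ge\eta w_i$, and Lemma~\ref{lem:spread}(c) gives $y_{t+1,i}=y_{t,i}-r_{t,i}\ge0$. No other entry of $y_t$ decreases. This proves the upper bound by induction. The lower bound is the same statement for $-x_t$.

\emph{Step 2: most states seldom change sign.}
The cash cancelled at step $t$ is
\[
\xi_t=|r_t|P(B_t)-|r_{t+1}|=2\bigl(r_t^+P(B_t)-r_{t+1}^+\bigr)\ge0 .
\]
Summing over $t<T$, with $\xi=\sum_{t<T}\xi_t$, gives $|r_T|=|r_0|-uL-\xi$. Therefore
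\begin{equation}\label{eq:sub}
\xi\1^\top\le W\qquad\text{and}\qquad uL\le w .
\end{equation}
Let $p<q<T$ be consecutive update times of a state $i$, with $r_{p,i}>0>r_{q,i}$. Then $r^+_{p+1,i}\ge\eta w_i-\xi_{p,i}/2$, and $r^+_{t+1,i}\ge r^+_{t,i}-\xi_{t,i}/2$ for $p<t<q$. As $r^+_{q,i}=0$, we get $\sum_{p\le t<q}\xi_{t,i}\ge2\eta w_i$. The opposite change of sign is symmetric.

Let $N_i$ be the number of sign changes in the sequence of updates at $i$. We have shown that $\sum_iN_iw_i\le W/(2\eta)$. Hence $A=\{i:N_i\le1/\eta\}$ satisfies $w(A)\ge W/2$. For $i\in A$, the sequence $x_{t,i}$ consists of at most $2/\eta$ monotone runs. By \eqref{eq:box}, each run moves it by at most $g_i+g_i'$. Thus
\[
\|uI_A\|_*\le\frac2\eta\bigl(\|g\|_*+\|g'\|_*\bigr)\le\frac{16\K}{\eta^2}.
\]

\emph{Step 3: the remaining states.}
Put $c=64\K/(\eta^2W)$. By Markov's inequality, the states of $A$ with $u_i>c\pi_i$ have total weight at most $W/4$. So $A'=\{i:u_i\le c\pi_i\}$ has $w(A')\ge W/4$. By \eqref{eq:sub} and Lemma~\ref{lem:drain}, $u\le c\pi+\psi_{A'}$, and
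\[
\|u\|_*\le cW+56\K\le120\K/\eta^2 .
\]
Finally, until the residual is halved, \texttt{GSD-deg} satisfies the hypothesis with $\theta=1/2$.
\end{proof}

\subsection{Using the iterate as a proxy}

For $x_t>0$, let $h_{t,i}=x_{t,i}/\pi_i$ and $R_t=\max_ih_{t,i}/\min_ih_{t,i}$. The relative error of the estimate satisfies $\max_i|\hat\pi_{t,i}/\pi_i-1|\le R_t-1$.

\begin{corollary}\label{cor:practical}
Let $P_{ii}\ge\alpha>0$ for all $i$, and run the practical rule from $x_0>0$. Then $R_t$ is non-increasing,
\begin{equation}\label{eq:R}
R_t-1\le\frac{2\K\,\|r_t\|_w}{\min_iw_i\,\min_ih_{0,i}},
\end{equation}
and the halving cost from $x_t$ is at most $960R_t^{3/2}\K/\alpha^2$. Consequently, for $0<\varepsilon<1$, the rule reaches $\|r_t\|_w\le\varepsilon\|r_0\|_w$ at cost at most
\[
960\,\alpha^{-2}\,\K\,\bigl(\log_2(1/\varepsilon)+c_0\bigr),
\]
where $c_0$ depends on $P$, $d$ and $x_0$, but not on $\varepsilon$.
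\end{corollary}

\begin{proof}
An update replaces $h_{t,i}$ by the convex combination $\sum_j(\pi_jP_{ji}/\pi_i)h_{t,j}$. So the minimum of $h_t$ does not decrease and its maximum does not increase. If $c$ attains $\err(x_t)$, then $w_i|h_{t,i}-c|\le\K\|r_t\|_w$ for all $i$, which gives \eqref{eq:R}.

At any time $k\ge t$, the selected state has $|r_{k,i}|/w_i\ge R_t^{-1/2}\|r_k\|_w$. Hence Theorem~\ref{thm:threshold} applies from time $t$ until the next halving, with $\theta=\frac12R_t^{-1/2}$. By \eqref{eq:R}, after $j$ halvings $R_t^{3/2}-1=O(2^{-j})$, and these terms are summable.
\end{proof}

\begin{remark}
The rescaling is essential. Let $0<\delta\le1/4$, and let $P$ have rows $(1-2\delta,\delta,\delta)$, $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$. This chain is reversible with $\mu=1/2$, so $\K\le2m$ by Proposition~\ref{prop:gap} below. From $r_0=(2,-1,-1)$, the unscaled Gauss--Southwell rule always picks the first state, and $r_t=(1-2\delta)^tr_0$. Its halving cost is unbounded as $\delta\to0$.
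\end{remark}

\section{Optimality of the Gauss--Southwell--Dirichlet Rule}
\label{sec:lower}

Call $x_0$ a \emph{hard start} if $\|r_0\|_w=1$ and $\err(x_0)=\K$. One exists by compactness. Adding a multiple of $\pi$ makes it positive, with $R_0$ as close to $1$ as we wish. By \eqref{eq:K} and the triangle inequality, from a hard start,
\begin{equation}\label{eq:move}
\|r_t\|_w\le\tfrac12\quad\Longrightarrow\quad\err(x_t)\le\K/2\quad\Longrightarrow\quad\|x_t-x_0\|_*\ge\K/2 .
\end{equation}
Each lower bound below limits how far the iterate can move per unit of cost. The bounds thus apply to halving the error as well as the residual.

\subsection{Lower bounds for every chain}

For a positive vector $q$, write
\[
M_q=I-\diag(q)L,\qquad \|u\|_{(q)}^2=\sum_iq_iu_i^2/\pi_i .
\]
If $q\le\1$, then $M_q$ is stochastic with invariant measure $(\pi_i/q_i)_i$. By Jensen's inequality it does not increase $\|\cdot\|_{(q)}$.

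\begin{theo}\label{thm:lower}
Let $P$ be any irreducible chain.
\begin{enumerate}
\item[(a)] Let the blocks $B_t$ be independent with an arbitrary common law. From a hard start, the probability that the residual is halved within $t$ steps is at most $2\E[C_t]/\K$. In particular, power iteration has halving cost at least $\K/2$.
\item[(b)] If $\omega\le\min_iw_i/W$, then the worst-case halving cost of \texttt{GSD-deg} on $P_\omega$ lies between $\K(P_\omega)/6$ and $3840\,\K(P_\omega)$.
\end{enumerate}
\end{theo}

\begin{proof}
(a) Let $q_i=\Pr(i\in B_k)$. Since $|r_k|\le wP(B_0)\cdots P(B_{k-1})$, independence gives
\[
\E\|x_{k+1}-x_k\|_*\le\sum_iq_i(wM_q^k)_i\frac{w_i}{\pi_i}\le\sum_iq_id_i .
\]
For $q>0$, the last step is Cauchy--Schwarz together with $\|wM_q^k\|_{(q)}\le\|w\|_{(q)}$. For general $q$ it follows by continuity. Hence $\E\sum_{k<t}\|x_{k+1}-x_k\|_*\le\E[C_t]$. Now use \eqref{eq:move} and Markov's inequality.

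(b) Since $\omega\le1/2$, the upper bound follows from Theorem~\ref{thm:threshold}. For the lower bound, take a hard start for $P_\omega$ and let
\[
X_t=\sum_j\bigl(|r_{t,j}|-(1-\omega)w_j\bigr)^+ .
\]
An update at $i$ removes the amount $\omega r_{t,i}$ and redistributes it by $P$. The redistribution raises $X_t$ by at most $\omega|r_{t,i}|$. If $\|r_t\|_w\ge1$, the removal lowers $X_t$ by exactly this amount, so $X_{t+1}\le X_t$. If $\|r_t\|_w\le1$, then $X_t\le\omega W$ and $X_{t+1}\le2\omega W$. Thus $X_t\le2\omega W$ at all times, which gives $\|r_t\|_w\le3$. So $\|x_t-x_0\|_*\le3C_t$, and \eqref{eq:move} completes the proof.
\end{proof}

\subsection{Comparison with all schedules}

An arbitrary schedule may gather cash at a few states and then move much of it in a single update. We show that this gains only a constant factor unless the chain is appreciably irreversible.

Let $\|u\|_\En^2=\langle uL,u\rangle$. This is twice the Dirichlet energy of \cite{AGL}, written in the original coordinates. The \emph{sector constant} of $P$ is the least $s\ge0$ such that
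\[
|\langle uL,v\rangle-\langle vL,u\rangle|\le2s\,\|u\|_\En\|v\|_\En\qquad\text{for all }u,v .
\]
Reversible chains are those with $s=0$.

\begin{theo}\label{thm:optimal}
Let $P$ be irreducible, not necessarily lazy, with
\begin{equation}\label{eq:sector}
s\,\lceil\log_2(16\K+1)\rceil\le1/80 .
\end{equation}
From every start, the halving cost of \texttt{GSD-deg} is at most $16\K$. From a hard start, the halving cost of every schedule is at least $\K/5$.
\end{theo}

The competing schedule may use arbitrary blocks and may be computed with full knowledge of $P$, $\pi$ and $x_0$. In the notation of \cite{AGL}, a nearly reversible chain has $s\le\eta_2<1/(2\sqrt n)$. For large $n$, such a chain satisfies \eqref{eq:sector} unless $\K$ is exponential in $\sqrt n$.

For the proof, fix blocks $B_0,\dots,B_{N-1}$ of total cost $C$. Here $N=2^\ell$, and we allow padding by empty blocks. For any initial cash $\sigma\in\R^n$, put
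\[
\nu_0=\sigma,\qquad\nu_{t+1}=\nu_tP(B_t),\qquad v_t=v_t(\sigma)=\sum_{k<t}\nu_kI_{B_k}.
\]
Then $\nu_t=\sigma-v_tL$, and $v_t(\sigma)$ is linear and monotone in $\sigma$. For $0\le j\le\ell$, split $[0,N]$ into $2^j$ equal intervals $[p,q]$, and sum over them to define
\[
D_j(\sigma)=\sum\langle\nu_p+\nu_q,v_q-v_p\rangle,\qquad
Q_j(\sigma)=\sum\langle\nu_p-\nu_q,v_q-v_p\rangle=\sum\|v_q-v_p\|_\En^2 .
\]
Note that
\begin{equation}\label{eq:D0}
D_0(\sigma)=2\langle\sigma,v_N\rangle-\|v_N\|_\En^2 .
\end{equation}
The next lemma bounds transport by an energy, as is done in \cite{overhang,FPR}. The comparison of successive partitions comes from Young's theory of integration \cite{Young}.

\begin{lemma}\label{lem:speed}
Let $s<1$ and $\lambda=(1-s)^{-\ell}$.
\begin{enumerate}
\item[(a)] For every $\sigma$ and $j<\ell$, $D_{j+1}(\sigma)\le D_j(\sigma)+sQ_{j+1}(\sigma)$.
\item[(b)] If $0\le\sigma\le w$, then $Q_j(\sigma)\le D_j(\sigma)\le2\lambda\|v_N(\sigma)\|_*$ for all $j\le\ell$.
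\item[(c)] $\|v_N(w)\|_*\le2\lambda C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $[p,q]$ at its midpoint $o$, and let $\delta=v_o-v_p$ and $\delta'=v_q-v_o$. The sum defining $D_j$ changes by
\[
\langle\nu_o-\nu_q,\delta\rangle-\langle\nu_p-\nu_o,\delta'\rangle
=\langle\delta'L,\delta\rangle-\langle\delta L,\delta'\rangle
\le s\bigl(\|\delta\|_\En^2+\|\delta'\|_\En^2\bigr).
\]

(b) All $\nu_t$ and all increments of $v_t$ are nonnegative, so $0\le Q_j\le D_j$. By (a), $(1-s)D_{j+1}\le D_j$. By \eqref{eq:D0}, $D_0\le2\|v_N\|_*$.

(c) Let $\sigma=w$ and $U=\|v_N\|_*$. By Cauchy--Schwarz and (b),
\[
U^2=\Bigl(\sum_t\sum_{i\in B_t}\frac{w_i\nu_{t,i}}{\pi_i}\Bigr)^2
\le C\sum_t\sum_{i\in B_t}\frac{\nu_{t,i}^2}{\pi_i}\le C\,D_\ell(w)\le2\lambda CU .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Let $\ell=\lceil\log_2(16\K+1)\rceil$ and $N=2^\ell>16\K$. By \eqref{eq:sector}, $s\le1/80$ and $\lambda\le(1-s\ell)^{-1}\le80/79$.

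\emph{Lower bound.} Suppose that a schedule halves the residual from a hard start at cost $C\le\K$. It has at most $C<N$ steps, and we pad it to length $N$. Since $|x_N-x_0|=|v_N(r_0)|\le v_N(w)$, Lemma~\ref{lem:speed}(c) and \eqref{eq:move} give $\K/2\le2\lambda C$. Hence $C\ge\K/5$.

\emph{Upper bound.} Let $\|r_0\|_w=1$. Run \texttt{GSD-deg} until the residual is halved or $N$ steps have been made, and pad to length $N$. Let $C$ be the cost. Each selected state has $|r_{t,i_t}|\ge w_{i_t}/2$. Summing over the actual updates,
\[
D_\ell(r_0)=\sum_t(1+P_{i_ti_t})\frac{r_{t,i_t}^2}{\pi_{i_t}}\ge\frac C4 .
\]
By \eqref{eq:dual}, $\|x_0\|_\En^2=-\langle r_0,x_0\rangle\le\err(x_0)\le\K$. Also $|\langle x_0L,v\rangle|\le(1+s)\|x_0\|_\En\|v\|_\En$ for all $v$. Thus \eqref{eq:D0} gives $D_0(r_0)\le(1+s)^2\K\le2\K$.

Next, keep the blocks fixed and write $r_0=r_0^+-r_0^-$. By Lemma~\ref{lem:speed}(b,c) and $r_0^++r_0^-\le w$,
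\[
Q_j(r_0)\le2Q_j(r_0^+)+2Q_j(r_0^-)\le4\lambda\|v_N(w)\|_*\le8\lambda^2C .
\]
Summing Lemma~\ref{lem:speed}(a) over $j$ now yields
\[
C/4\le2\K+8\lambda^2s\ell\,C\le2\K+C/8 .
\]
So $C\le16\K<N$. Fewer than $N$ steps were made, and therefore the residual was halved.
\end{proof}

\begin{remark}\label{rem:cycle}
For any $s<1$, the same argument shows that the halving cost $C$ of any schedule from a hard start satisfies $(2C)^{1-\log_2(1-s)}\ge\K/2$. A lower bound of order $\K$ cannot hold for all schedules on all chains. On the directed cycle with unit costs, $\K$ is of order $n^2$ by Proposition~\ref{prop:hit} below, yet one sweep along the cycle removes all the cash.
\end{remark}

\section{Comparison with Power Iteration and Krylov Methods}
\label{sec:compare}

\subsection{Two interpretations of the cost}

Let $\gamma(P)$ be the spectral gap in the sense of Chatterjee \cite{Chatterjee}: the second smallest singular value of $I-P$ on $L^2(\pi)$. For reversible chains it equals $\mu$, and in general it can be as large as order $\sqrt\mu$. The chain $M_q$ is the mean dynamics of the cash when state $i$ is updated with frequency $q_i$. The following two propositions are proved in the Appendix.

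\begin{prop}\label{prop:gap}
For every irreducible $P$,
\[
\K\le\inf\Bigl\{\frac1{\gamma(M_q)}:\ q>0,\ \sum_iq_id_i=1\Bigr\}\le16\K .
\]
In particular, $\K\le m/\gamma(P)\le m/\mu$.
\end{prop}

So, on a lazy chain, \texttt{GSD-deg} converges at a rate at least proportional to the best gap that any choice of update frequencies can produce. It does so without computing these frequencies.

\begin{prop}\label{prop:hit}
Let $P$ be the simple random walk on a strongly connected Eulerian digraph, with $d_i$ the out-degree. Let $T_A=\min\{t\ge0:X_t\in A\}$ be the hitting time of $A$ by the walk, and $\tau=\max_{\pi(A)\ge1/2}\E_\pi[T_A]$. Then
\[
\tau/56\le\K/m\le2\tau .
\]
\end{prop}

For lazy reversible chains, hitting times of large sets from the \emph{worst} start characterize the mixing time \cite{PS}. A related formula for the relaxation time is due to Hermon \cite{Hermon}. Here the start is stationary and unconditioned, which is why small traps matter so little.

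\subsection{When RLGL outperforms Krylov methods}

Fix a family of $3$-regular graphs whose random walks have spectral gap bounded away from zero \cite{HLW}. Let $\Gamma$ be a member with $N$ vertices, and replace each edge by two opposite arcs. At one vertex $o$, attach a directed cycle $o\to1\to\dots\to k\to o$ through $k=\lfloor\sqrt N\rfloor$ new vertices. Let $P$ be the simple random walk and $d_i$ the out-degree. There are $n=N+k$ states, and we start from $x_0=\1/n$.

\begin{theo}\label{thm:krylov}
For these chains the following hold.
\begin{enumerate}
\item[(a)] For $0<\varepsilon<1$, the practical rule applied to $(I+P)/2$ reaches $\max_i|\hat\pi_{t,i}/\pi_i-1|\le\varepsilon$ at normalized cost $O(\log(n/\varepsilon))$.
\item[(b)] For $t<k$, every $x\in\operatorname{span}\{x_0,x_0P,\dots,x_0P^t\}$ with $x\1^\top=1$ satisfies
\[
\max_i|x_i/\pi_i-1|\ge1\qquad\text{and}\qquad\|x-\pi\|_1\ge\frac{k-t}{2n}.
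\]
\end{enumerate}
\end{theo}

\begin{proof}
The digraph is Eulerian, so $\pi_i=d_i/m$, where $m=3N+k+1\ge2n$.

(a) We first show that $\K=O(n)$. Write $x_i=d_if_i/\sqrt m$. Then $\err(x)=\min_c\sum_id_i|f_i-c|$, and $\|xL\|_w\le1$ means that
\[
\Bigl|\sum_{j\to i}(f_j-f_i)\Bigr|\le d_i\qquad\text{for all }i .
\]
Along the cycle this gives $|f_j-f_o|\le k$. Hence the graph Laplacian of $\Gamma$, applied to the restriction of $f$, has absolute value at most $k+4$ at $o$ and at most $3$ elsewhere. Its Euclidean norm is $O(\sqrt N)$. If $c$ is the mean of $f$ on $\Gamma$, the spectral gap gives $\sum_{i\in\Gamma}(f_i-c)^2=O(N)$. It follows that $\sum_{i\in\Gamma}|f_i-c|=O(N)$ and $|f_o-c|=O(\sqrt N)$. The cycle contributes at most $k(k+|f_o-c|)=O(N)$. Thus $\K=O(n)$.

Since $R_0=4$, Corollary~\ref{cor:practical} bounds the cost of each halving by $O(n)$. At $t=0$ the right-hand side of \eqref{eq:R} is polynomial in $n$, so $O(\log(n/\varepsilon))$ halvings suffice.

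(b) For $2\le j\le k$ we have $(yP)_j=y_{j-1}$ for every $y$. Hence $(x_0P^l)_j=1/n$ whenever $l\le t<j\le k$. The coefficients of $x$ in terms of the vectors $x_0P^l$ sum to one. So $x_j=1/n\ge2\pi_j$ at these $k-t$ states.
\end{proof}

Part (b) covers power iteration and unpreconditioned GMRES, with or without restarts, applied to $P$ or to its lazy version. These methods pay for the whole graph in each of the $k$ steps needed to cross the cycle. We chose an Eulerian example, where $\pi$ is explicit, to keep the computation short. Neither method is given this information.

\section{Conclusion and Further Research}

The rule \texttt{GSD-deg} was derived from the Dirichlet energy of a reversible chain, but its guarantee does not need reversibility. On every lazy chain its normalized cost per digit is at most a constant times the average relaxation time. For reversible chains, and under the sector condition \eqref{eq:sector}, no schedule improves its worst-case halving cost by more than a constant factor. The difference between average and worst-case relaxation gives a provable mechanism by which RLGL can beat GMRES.

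Three questions remain. First, our bound for the practical rule carries the factor $R_t^{3/2}$, which can be large at first when $\pi$ is far from uniform. We do not know whether the dependence on $R_0$ can be made logarithmic. Second, our lower bounds concern one halving from the worst start. They leave room for better schedules from special starts, or over many consecutive halvings. Third, by Remark~\ref{rem:cycle}, a schedule that follows the flow of a strongly irreversible chain can cost much less than $\K$. It would be interesting to identify the optimal cost for such chains.

\section*{Appendix}

We use Grothendieck's theorem in its factorization form, with Krivine's bound on the constant (see \cite{Pisier}). If a real bilinear form on $\R^n$ satisfies $|F(a,b)|\le\|a\|_\infty\|b\|_\infty$ for all $a,b$, then there are probability vectors $p,p'$ such that
\[
|F(a,b)|\le1.8\Bigl(\sum_ip_ia_i^2\Bigr)^{1/2}\Bigl(\sum_ip_i'b_i^2\Bigr)^{1/2}\qquad\text{for all }a,b .
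\]

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
For $r,z\in\Z$, let $G(r,z)=\langle x,z\rangle$, where $x$ is any solution of $xL=r$. By \eqref{eq:dual}, $\K$ is the norm of the bilinear form $G$ on $\Z$ with respect to $\|\cdot\|_w$.

The gap $\gamma(M_q)$ is the least nonzero singular value of $y\mapsto y\diag(q)L$ in the norm $\|\cdot\|_{(q)}$. The range of this map and the orthogonal complement of its kernel both equal $\Z$. For $y,z\in\Z$, their $(q)$-inner product is $G(y\diag(q)L,z)$. So $1/\gamma(M_q)$ is the norm of $G$ with respect to $\|\cdot\|_{(q)}$. If $\sum_iq_id_i=1$, then $\|r\|_{(q)}\le\|r\|_w$, and hence $\K\le1/\gamma(M_q)$.

For the converse, the projection $r\mapsto r-(r\1^\top/W)w$ onto $\Z$ has norm at most $2$ in $\|\cdot\|_w$. So $G$ extends to $\R^n$ with norm at most $4\K$. Grothendieck's theorem gives
\[
|G(r,z)|\le7.2\,\K\Bigl(\sum_i\frac{p_ir_i^2}{d_i\pi_i}\Bigr)^{1/2}\Bigl(\sum_i\frac{p_i'z_i^2}{d_i\pi_i}\Bigr)^{1/2}.
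\]
Define $q$ by $q_id_i=0.45(p_i+p_i')+0.1/n$. The right-hand side is then at most $16\K\|r\|_{(q)}\|z\|_{(q)}$.

Finally, $q=\1/m$ gives $\gamma(M_q)=\gamma(P)/m$. For $y\in\Z$, we have $\mu\langle y,y\rangle\le\langle yL,y\rangle$, so Cauchy--Schwarz gives $\gamma(P)\ge\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hit}]
Here $\pi_i=d_i/m$ and $w=\sqrt m\,\pi$. Therefore $w(A)/W=\pi(A)$ and
\[
\|\psi_A\|_*=m\sum_{k\ge0}\Pr\nolimits_\pi(T_A>k)=m\,\E_\pi[T_A].
\]
Lemma~\ref{lem:drain} gives $m\tau\le56\K$. Conversely, let $\|xL\|_w\le1$, and let $c$ be a median of $x_i/\pi_i$ under $\pi$. The sets $A=\{i:x_i\le c\pi_i\}$ and $A'=\{i:x_i\ge c\pi_i\}$ have measure at least $1/2$. By Lemma~\ref{lem:drain}, $(x-c\pi)^+\le\psi_A$ and $(x-c\pi)^-\le\psi_{A'}$. Hence $\err(x)\le2m\tau$.
\end{proof}

\end{document}
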